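# A DIRECT PROOF OF THE OPTIMALITY CONDITIONS FOR ABS-NORMAL NLP UNDER LIKQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abs-normal NLPs are optimization problems whose nonsmoothness comes from absolute values alone. Under the linear independence kink qualification (LIKQ), Hegerhorst-Schultchen and Steinbach obtained necessary and sufficient conditions of first and second order for them by applying KKT theory to a trunk problem and a family of branch problems. We prove these conditions directly from the implicit function theorem and Taylor's formula. Under LIKQ the active switching variables are free coordinates on the feasible set, and every condition can be read off from one expansion of the objective. First order conditions require $C^1$ data and second order conditions require $C^2$ data. Except in the affine case, the sufficient conditions assume strict normal growth, as in the original.

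*Key words and phrases.* Abs-normal form, linear independence kink qualification, optimality conditions, local coordinates.

## 1. Introduction

Many nonsmooth optimization models are built from smooth functions, absolute values, maxima and minima. Griewank's abs-normal form [3] records the arguments of all absolute values as switching variables. Griewank and Walther [4] used it to derive optimality conditions for unconstrained problems under LIKQ, and Hegerhorst-Schultchen and Steinbach [6] extended these to constrained problems. The proof in [6] introduces a smooth trunk problem and one inequality-constrained branch problem for each sign pattern of the active switching variables. It verifies LICQ for each, invokes the first and second order theorems of smooth optimization, and matches the multipliers across branches. The smooth theorems in turn rest, in [11], on a description of the tangent cone, Farkas' lemma, and a subsequence argument.

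Another route passes through complementarity constraints, using the translation in [5] and the theory of Scheel and Scholtes [12]. For that problem class, Flegel and Kanzow [2] give short proofs of first order conditions from the Fritz John theorem. Mehlitz [10] treats both orders for disjunctive programs with $C^2$ data, using normal cones and second order tangent sets.

This paper proves the conditions of [6] without branch problems, cones, or any previously known multiplier rule. Near a feasible point where LIKQ holds, we parametrize the feasible set by a tangential variable and the active switching variables, all unrestricted in sign. We then expand the objective once (Lemma 5). Setting either group of variables to zero gives the necessary conditions, and bounding the expansion from below gives the sufficient ones. We also obtain Lemmas 52 and 53 and Theorems 54 and 55 of [6], which are stated there without proof. In Theorem 54, the linearity assumption must be understood to include the inactive switching equations (Example 12).

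The ingredients are classical. Eliminating variables to obtain multipliers is a textbook device for smooth equality constraints [1], and constraint functions serve as local coordinates throughout the work of Jongen, Jonker, and Twilt [7]. The separation of smooth and kink directions is the $\mathcal{VU}$-decomposition [9], whose connection with LIKQ is pointed out in [4]. Closest to our expansion is the Morse lemma for complementarity constraints of Jongen, Rückmann, and Shikhman [8]; see also [13, Proposition 7]. It gives an exact normal form for $C^2$ data at nondegenerate stationary points. We keep a remainder term instead. This takes less work and needs neither stationarity nor nondegeneracy, so the same formula proves necessity and sufficiency.

Sect. 2 states the problem and Sect. 3 recalls LIKQ. Sect. 4 contains the proof for the localized case, in which all switching variables vanish. Sect. 5 shows that the general case is an instance of the localized one, and Sect. 6 concludes.

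*Notation.* We write $\partial_i$ for the derivative with respect to the $i$-th argument. Absolute values and inequalities of vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. Landau symbols refer to the limit in which all variables tend to zero jointly. Conditions on empty vectors or matrices hold vacuously.

## 2. Problem Formulation

**Definition 1** (Abs-Normal NLP)**.** An *abs-normal NLP* is a problem

$$
\min_{x\in\mathbb R^n,\ z\in\mathbb R^s}\ f(x)\quad\text{s.t.}\quad c_{\mathcal E}(x,|z|)=0,\qquad c_{\mathcal Z}(x,|z|)=z, \tag{1}
$$

where $f$, $c_{\mathcal E}$, $c_{\mathcal Z}$ are $C^1$ functions on open sets with values in $\mathbb R$, $\mathbb R^m$, $\mathbb R^s$, and $\partial_2c_{\mathcal Z}$ is strictly lower triangular. We call these three functions the *data* and the $z_i$ the *switching variables*. The feasible set is $\Omega$.

The optimality conditions of [6] are stated for this form. Nonsmooth objectives and inequalities are brought into it by additional variables [6, Sect. 2.2].

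Throughout, $(x^*,z^*)\in\Omega$ is fixed, and the data need only be defined near $x^*$ and $(x^*,|z^*|)$. Derivatives written without arguments are evaluated at this point.

**Example 2.** We borrow the following problem from [6, Example 6], with $x^*=0$ and $z^*=0$:

$$
\min\ x_1+x_2^2+x_3^2\quad\text{s.t.}\quad x_1-|z|=0,\qquad x_2(1+x_3)=z .
$$

## 3. LIKQ

**Definition 3** (Active Jacobian and LIKQ [4, 6])**.** Let $\sigma=\operatorname{sign}(z^*)$, $\Sigma=\operatorname{diag}(\sigma)$, and let $\alpha=\{i: z_i^*=0\}$ be the set of *active* indices. Put

$$
Z=(I-\partial_2c_{\mathcal Z}\Sigma)^{-1}\partial_1c_{\mathcal Z},\qquad
J=\begin{bmatrix}\partial_1c_{\mathcal E}+\partial_2c_{\mathcal E}\Sigma Z\\ [e_i^TZ]_{i\in\alpha}\end{bmatrix}. \tag{2}
$$

The inverse exists by triangularity. *LIKQ* holds if the *active Jacobian* $J$ has full row rank $m+|\alpha|$.

We fix a matrix $U$ whose columns form a basis of $\ker J$. In Example 2 the rows of $J$ are $e_1^T$ and $e_2^T$, so LIKQ holds and we may take $U=e_3$.

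## 4. Localized Case

In this section $z^*=0$ and LIKQ holds. Stack the constraint functions as $c=(c_{\mathcal E},c_{\mathcal Z})$. The constraints then read $c(x,|z|)=(0,z)$, and $J=\partial_1c$ because $\Sigma=0$. Triangularity is not used in this section.

**Definition 4** (First Order Conditions)**.** For $\lambda=(\lambda_{\mathcal E},\lambda_{\mathcal Z})\in\mathbb R^{m+s}$ consider

$$
f'+\lambda^T\partial_1c=0\qquad\text{(tangential stationarity)}, \tag{3}
$$

$$
\lambda^T\partial_2c\ge|\lambda_{\mathcal Z}|^T\qquad\text{(normal growth)}. \tag{4}
$$

Normal growth is *strict* if every component of (4) is strict.

### 4.1. Expansion of the Objective

By LIKQ there is a matrix $R$ with $JR=I$. Its columns form a basis of a complement of $\ker J$, so $[U\ R]$ is nonsingular. Define

$$
(\lambda^*)^T=-f'R,\qquad \mathcal L(x,v)=f(x)+(\lambda^*)^Tc(x,v),\qquad \mu^T=\partial_2\mathcal L,\qquad Q=U^T\partial_{11}^2\mathcal L\,U,
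$$

the last for $C^2$ data. For every $\lambda$ we have

$$
(f'+\lambda^TJ)\,[U\ \ R]=[\,f'U\quad(\lambda-\lambda^*)^T\,]. \tag{5}
$$

Hence (3) holds if and only if $f'U=0$ and $\lambda=\lambda^*$. For this multiplier, (4) reads $\mu\ge|\lambda^*_{\mathcal Z}|$.

**Lemma 5** (Expansion)**.** *Let $z^*=0$ and let LIKQ hold. There is a homeomorphism $(t,z)\mapsto(x(t,z),z)$ from a neighborhood of $0$ in $\mathbb R^{n-m-s}\times\mathbb R^s$ onto a neighborhood of $(x^*,0)$ in $\Omega$, with $x(0,0)=x^*$, such that*

$$
f(x(t,z))-f(x^*)=f'Ut+\sum_{i=1}^s\bigl(\mu_i|z_i|-\lambda^*_{\mathcal Z,i}z_i\bigr)+r(t,z), \tag{6}
$$

*where*

$$
r(t,z)=\begin{cases}0&\text{for affine data},\\ o(\|t\|+\|z\|)&\text{for }C^1\text{ data},\\ \tfrac12t^TQt+o(\|t\|^2+\|z\|)&\text{for }C^2\text{ data}.\end{cases}
$$

*Proof.* Use affine coordinates $x=x^*+Ut+Ry$, and replace $|z|$ by an independent variable $v$. The constraints become the $C^1$ equation

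$$
c(x^*+Ut+Ry,\,v)-(0,z)=0 .
$$

At the origin, the left side has derivative $JR=I$ in $y$ and $JU=0$ in $t$. By the implicit function theorem, the solutions near the origin form the graph of a $C^1$ function $y(t,v,z)$ with $y(0)=0$ and $\partial_ty(0)=0$. The feasible points are the solutions with $v=|z|$. Thus

$$
x(t,z)=x^*+Ut+Ry(t,|z|,z)
$$

parametrizes $\Omega$ continuously near $(x^*,0)$. The inverse is continuous because $t$ is an affine function of $x$. Since $\partial_ty(0)=0$, the increment $w=(x(t,z)-x^*,|z|)$ satisfies

$$
w=(Ut,0)+O(\|z\|)+o(\|t\|). \tag{7}
$$

On $\Omega$ we have $f(x)=\mathcal L(x,|z|)-(\lambda^*_{\mathcal Z})^Tz$. By (5), $\partial_1\mathcal L\,U=f'U$ and $\partial_1\mathcal L\,R=0$, so $\mathcal L'w=f'Ut+\mu^T|z|$. Therefore (6) holds with the Taylor remainder

$$
r=\mathcal L\bigl((x^*,0)+w\bigr)-\mathcal L(x^*,0)-\mathcal L'w .
$$

This vanishes for affine data and is $o(\|w\|)=o(\|t\|+\|z\|)$ for $C^1$ data. For $C^2$ data, (7) gives

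$$
r=\tfrac12w^T\mathcal L''w+o(\|w\|^2)=\tfrac12t^TQt+o(\|t\|^2)+O\bigl((\|t\|+\|z\|)\|z\|\bigr),
$$

and the last term is $o(\|z\|)$. □

**Example 6** (Expansion for Example 2)**.** With $R=[e_1\ e_2]$ we obtain $x(t,z)=(|z|,\,z/(1+t),\,t)$ and

$$
f(x(t,z))=|z|+t^2+\frac{z^2}{(1+t)^2}.
$$

This is (6) with $f'U=0$, $\lambda^*=(-1,0)$, $\mu=1$ and $Q=2$.

### 4.2. Optimality Conditions

**Theorem 7** (Localized Optimality Conditions)**.** *Let $(x^*,0)$ be feasible for (1), with $C^1$ data, and let LIKQ hold.*

*If $(x^*,0)$ is a local minimizer, then:*

- *(a) exactly one $\lambda$ satisfies (3), and it satisfies (4);*
- *(b) for $C^2$ data, $Q$ is positive semidefinite.*

*Conversely, suppose that some $\lambda$ satisfies (3) and (4). Then $(x^*,0)$ is:*

- *(c) a strict local minimizer if normal growth is strict, the data are $C^2$, and $Q$ is positive definite;*
- *(d) a strict local minimizer if normal growth is strict and $m+s=n$;*
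- *(e) a local minimizer if the data are affine.*

*Proof.* Let $\varphi(t,z)$ be the function in (6). By Lemma 5, $(x^*,0)$ is a (strict) local minimizer of (1) exactly when $0$ is a (strict) unconstrained local minimizer of $\varphi$.

Suppose $\varphi\ge0$ near $0$. From $\varphi(t,0)=f'Ut+o(\|t\|)$ we get $f'U=0$, so $\lambda^*$ is the unique solution of (3). From

$$
\varphi(0,\pm\tau e_i)=\tau(\mu_i\mp\lambda^*_{\mathcal Z,i})+o(\tau),\qquad\tau\downarrow0,
$$

we get (4). For $C^2$ data, $\varphi(t,0)=\frac12t^TQt+o(\|t\|^2)$ gives (b).

Conversely, (3) gives $f'U=0$ and $\lambda=\lambda^*$. By (4) there is $\kappa\ge0$ with $\mu_i-|\lambda^*_{\mathcal Z,i}|\ge\kappa$ for all $i$, and we take $\kappa>0$ if normal growth is strict. Then

$$
\varphi(t,z)\ge\kappa\|z\|+r(t,z).
$$

In case (c), decrease $\kappa>0$ so that $\frac12t^TQt\ge\kappa\|t\|^2$, which gives $\varphi\ge(\kappa+o(1))(\|t\|^2+\|z\|)$. In case (d) there is no variable $t$, and $\varphi\ge(\kappa+o(1))\|z\|$. In case (e), $r=0$ and $\varphi\ge0$. □

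## 5. General Non-Localized Case

Now let $z^*$ be arbitrary. The conditions in [6] are stated for a split form and a reduced form of (1). Both are localized problems, so we only have to check that they inherit LIKQ.

### 5.1. Split and Reduced Forms

Make the invertible linear change of variables $z_0=(z_i)_{i\in\alpha}$, $z_+=(\sigma_iz_i)_{i\notin\alpha}$. Correspondingly, put $c_0=(c_{\mathcal Z,i})_{i\in\alpha}$ and $c_+=(\sigma_ic_{\mathcal Z,i})_{i\notin\alpha}$. Near $z^*$, the entries of $|z|$ are those of $|z_0|$ and $z_+$. We therefore write $c_{\mathcal E},c_0,c_+$ with three arguments $(x,v,z_+)$, where $v$ stands for $|z_0|$.

**Definition 8** (Split and Reduced Forms [6])**.** The *split form* of (1) is

$$
\begin{aligned}
\min\ f(x)\quad\text{s.t.}\quad&c_{\mathcal E}(x,|z_0|,z_+)=0,\\
&c_0(x,|z_0|,z_+)=z_0,\\
&c_+(x,|z_0|,z_+)-z_+=0 .
\end{aligned} \tag{8}
$$

Since $\partial_3c_+$ is strictly lower triangular, the implicit function theorem solves $c_+(x,v,z_+)=z_+$ locally and uniquely as $z_+=\zeta(x,v)$, with $\zeta$ as smooth as the data. The *reduced form* arises by substituting $\zeta(x,|z_0|)$ for $z_+$ and dropping the last constraint.

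Near the given point, the feasible sets of (1) and of these two forms correspond under homeomorphisms that preserve $f$. Hence so do their (strict) local minimizers.

Both forms are problems of the kind treated in Sect. 4, with switching variables $z_0$ and $z_0^*=0$. In the split form, $(x,z_+)$ takes the role of $x$, and $c_+-z_+=0$ is one more equality constraint. Denote the active Jacobians of the two forms by $J^s$ and $J^r$.

**Lemma 9.** *Let LIKQ hold for (1), and put $W=\partial_1\zeta$. Then $J^r=J$, the matrix $J^s$ has full row rank, and the columns of $U^s=\begin{bmatrix}U\\ WU\end{bmatrix}$ form a basis of $\ker J^s$.*

*Proof.* By (2), $Z=\partial_1c_{\mathcal Z}+\partial_2c_{\mathcal Z}\Sigma Z$. The active rows of $\Sigma Z$ vanish, so its remaining rows solve $X=\partial_1c_++\partial_3c_+X$. The unique solution of this equation is $W$. Hence

$$
J=\begin{bmatrix}\partial_1c_{\mathcal E}+\partial_3c_{\mathcal E}W\\ \partial_1c_0+\partial_3c_0W\end{bmatrix},
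$$

which is $J^r$ by the chain rule. Moreover,

$$
J^s=\begin{bmatrix}\partial_1c_{\mathcal E}&\partial_3c_{\mathcal E}\\ \partial_1c_0&\partial_3c_0\\ \partial_1c_+&\partial_3c_+-I\end{bmatrix},\qquad
J^s\begin{bmatrix}I&0\\ W&I\end{bmatrix}=\begin{bmatrix}J&*\\ 0&\partial_3c_+-I\end{bmatrix}.
$$

As $\partial_3c_+-I$ is nonsingular, the claims about $J^s$ follow. □

### 5.2. Combined Optimality Conditions

The Lagrangians of the two forms are

$$
\mathcal L^s(x,v,z_+)=f+\lambda_{\mathcal E}^Tc_{\mathcal E}+\lambda_0^Tc_0+\lambda_+^T(c_+-z_+),\qquad
\mathcal L^r(x,v)=\mathcal L^s(x,v,\zeta(x,v)).
$$

The second does not depend on $\lambda_+$. For the split form, conditions (3) and (4) become

$$
\begin{aligned}
f'+\lambda_{\mathcal E}^T\partial_1c_{\mathcal E}+\lambda_0^T\partial_1c_0+\lambda_+^T\partial_1c_+&=0,\\
\lambda_{\mathcal E}^T\partial_3c_{\mathcal E}+\lambda_0^T\partial_3c_0+\lambda_+^T(\partial_3c_+-I)&=0,\\
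\lambda_{\mathcal E}^T\partial_2c_{\mathcal E}+\lambda_0^T\partial_2c_0+\lambda_+^T\partial_2c_+&\ge|\lambda_0|^T,
\end{aligned} \tag{9}
$$

and for the reduced form they become

$$
\partial_1\mathcal L^r=0,\qquad\partial_2\mathcal L^r\ge|\lambda_0|^T. \tag{10}
$$

With the multipliers from these systems, the matrix $Q$ becomes, respectively,

$$
Q^s=(U^s)^T\,\partial^2_{(x,z_+),(x,z_+)}\mathcal L^s\;U^s,\qquad Q^r=U^T\partial_{11}^2\mathcal L^r\,U .
$$

Their definiteness does not depend on the choice of kernel bases.

**Theorem 10** (First and Second Order Optimality Conditions)**.** *Let $(x^*,z^*)$ be feasible for (1), with $C^1$ data, and let LIKQ hold. Let the first order conditions and $Q$ be either (9) and $Q^s$, or (10) and $Q^r$.*

*If $(x^*,z^*)$ is a local minimizer, then:*

- *(a) the first order conditions hold with a unique multiplier;*
- *(b) for $C^2$ data, $Q$ is positive semidefinite.*

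*Conversely, suppose that the first order conditions hold. Then $(x^*,z^*)$ is:*

- *(c) a strict local minimizer if normal growth is strict, the data are $C^2$, and $Q$ is positive definite;*
- *(d) a strict local minimizer if normal growth is strict and $m+|\alpha|=n$;*
- *(e) a local minimizer if the data of the chosen form are affine, in particular if $f,c_{\mathcal E},c_{\mathcal Z}$ are affine.*

*Proof.* By Lemma 9, both forms satisfy LIKQ, and their active Jacobians have kernels of dimension $n-m-|\alpha|$. Apply Theorem 7. For the last clause of (e), note that $\zeta$ is affine when $c_+$ is. □

In the numbering of [6], part (a) contains Theorems 38, 42, 46 and 50. Part (b) is Theorems 39 and 47, and part (c) is Theorems 43 and 51. Part (d) is Theorem 55, with $f\in C^1$ in place of $f\in C^2$. Parts (a) and (e) give Theorem 54 in the sense explained in Example 12. The optimality conditions of [6, Sect. 4] are the case $z^*=0$.

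The two sets of conditions also agree at points that are not minimizers, as asserted in [6, Lemmas 52 and 53].

**Lemma 11.** *Given $(\lambda_{\mathcal E},\lambda_0)$, let $\lambda_+$ be the unique solution of the second equation in (9). Then (9) and (10) are equivalent, and so are their versions with strict normal growth. For $C^2$ data, $Q^s=Q^r$.*

*Proof.* The second equation in (9) says $\partial_3\mathcal L^s=0$. The chain rule therefore gives $\partial_i\mathcal L^r=\partial_i\mathcal L^s$ for $i=1,2$. In $\partial_{11}^2\mathcal L^r$, the second derivatives of $\zeta$ are multiplied by $\partial_3\mathcal L^s$ and drop out, which leaves $Q^r=Q^s$. □

**Example 12** (The Linearity Assumption)**.** Theorem 54 of [6] lists only $f$, $c_{\mathcal E}$ and $c_0$ as linear. Its sufficiency claim holds by (e) if $c_+$ is affine too, or if linearity is meant after substituting $\zeta$. With no such restriction it fails. Consider

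$$
\min\ x_2\quad\text{s.t.}\quad x_2+|z_1|-|z_2|=0,\qquad1+x_1^2=z_1,\qquad x_3=z_2
$$

at $x^*=(0,-1,0)$, $z^*=(1,0)$. Here $f$, $c_{\mathcal E}$ and $c_0=x_3$ are linear. The rows of $J$ are $e_2^T$ and $e_3^T$, so LIKQ holds, and (9) is satisfied by $(\lambda_{\mathcal E},\lambda_0,\lambda_+)=(-1,0,-1)$. But $f=-1-x_1^2+|x_3|$ on the feasible set, so the point is not a local minimizer.

## 6. Conclusion and Outlook

Under LIKQ, an abs-normal NLP is locally the unconstrained problem of minimizing (6). Tangential stationarity says that the linear term in $t$ vanishes. Normal growth says that each scalar function $\mu_i|z_i|-\lambda^*_{\mathcal Z,i}z_i$ is nonnegative, which explains why sign patterns never have to be enumerated. Strict normal growth dominates all quadratic terms that involve $z$, which explains why only the tangential Hessian enters the sufficient condition. Under weaker kink qualifications the active switching variables need not be free coordinates, and a different argument is required.
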